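# PURE SAMPLES SELECTED FROM OBSERVATIONS OF A MIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ independent observations in $[0,1]^d$ come from a mixture whose known concentrations vary and have a limit distribution with a nonsingular Gram matrix. We ask how many observations can be selected so that they form, with vanishing error in total variation, independent samples from the pure components.

If the likelihood ratios of the components are bounded away from zero and Hölder of order $s>d/2$, then a positive fraction can be selected, even when the components themselves are rough or singular. For supports without isolated points, we determine the region of attainable fractions up to its boundary and prove a strong converse.

We also treat densities that are bounded below and Hölder of order $s\le d/2$. If the concentration of a component stays away from one, then $n$ pure observations are attainable uniformly over this class if and only if $n=o(N^{2s/d})$. For two components with concentrations equispaced in $[0,1]$, the condition is $n=o(N^{(2d+4s)/(3d+2s)})$.

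2020 *Mathematics Subject Classification.* Primary 62B15; Secondary 62G07.

*Key words and phrases.* Mixture with varying concentrations, comparison of experiments, negative weights, Fisher information.

## 1. INTRODUCTION

In a mixture with varying concentrations, usually no observation is known to come from a given component. The standard remedy is the weighted empirical measure of Maĭboroda [1]. Pokhyl'ko [2, 3] used its weights to carry wavelet density estimators over from homogeneous samples to mixtures. Recent minimax results for a related model are in [4]. Some of the weights are negative, so the weighted data are not a sample, and each statistical method has to be rebuilt and analysed anew.

Here we determine when the data can be turned into ordinary samples from the components, and how large those samples can be. Once this is done, every estimator, test or confidence set for independent identically distributed observations applies unchanged.

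The question belongs to Le Cam's comparison of experiments [5]. Gaussian linear experiments are ordered by their information matrices [6]. Gaussian approximations are known for univariate densities [7] and generalized regression [8] of smoothness above $1/2$, and for multivariate Gaussian regression [9]. They can fail at smoothness $1/2$ [10]. These results suggest the form of our information condition. However, they do not produce a subsample, and they require regular densities or designs.

Our constructions use several earlier ideas. Converting coins of unknown bias is the Bernoulli factory problem [11, 12]. Markov kernels are obtained from signed kernels in [13], and negative weights are cancelled within small cells in [14]. Saddle points are used to prove positivity of coefficients in [15]. We also use barycentric spanners [16] and the random sign prior of [10].

Throughout, the concentrations have a limit distribution with a nonsingular Gram matrix. Section 4 concerns components on $[0,1]^d$ whose likelihood ratios are bounded away from zero and have smoothness $s>d/2$. We select pure samples from all components simultaneously, at any rates strictly inside an explicit convex region. If the support has no isolated points, then outside this region the local maximal error of every transformation of the data tends to one.

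Section 5 concerns densities that are bounded below and have smoothness $s\le d/2$. The attainable size then depends on how close the purest observations are to being pure. We give a sufficient condition and a necessary condition, which differ by a constant factor in the number of purest observations considered.

## 2. SETTING OF THE PROBLEM

Let $P=(P_1,\dots,P_M)$, $M\ge2$, be unknown distributions on $[0,1]^d$. We observe independent random variables $\xi_1,\dots,\xi_N$, where $\xi_j$ has the distribution
$$w(t_j)\cdot P=\sum_{k=1}^M w_k(t_j)P_k .$$
The vectors of concentrations $w(t_j)$ are known, may depend on $N$, and belong to the probability simplex $\mathbb S\subset\mathbf R^M$. The following condition is always assumed.

**Condition $\Gamma$.** The empirical measures of $w(t_1),\dots,w(t_N)$ converge weakly to a measure $\nu$, and $\Gamma=\int ww^\top d\nu$ is nonsingular.

A *transformation* of size $(n_1,\dots,n_M)$ is a Markov kernel that takes the data to $M$ lists of points of lengths $n_1,\dots,n_M$. It is a *selection rule* if the lists consist of observations $\xi_j$ with pairwise distinct indices. Its error is
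$$\operatorname{err}(S,P)=d_{TV}\bigl(\text{law of the output of }S,\ P_1^{\otimes n_1}\otimes\dots\otimes P_M^{\otimes n_M}\bigr).$$
Only the law of the output matters. We do not try to identify the component that generated an observation.

**Problem.** Find the sizes for which the error can be made to tend to zero without knowledge of $P$.

## 3. AUXILIARY RESULTS

Let $C^s(L)$ be the class of functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The letters $c,C$ denote positive constants, $\Phi$ is the standard normal distribution function, and $\preceq$ is the order of quadratic forms. If a construction runs out of observations, it returns an arbitrary admissible output, and we include the probability of this event in its error.

If $q_i,q_i'$ are probability vectors and all entries of the $q_i$ are at least $b$, then Pinsker's inequality gives
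$$d_{TV}\Bigl(\bigotimes_i q_i,\bigotimes_i q_i'\Bigr)^2\le b^{-1}\sum_i|q_i-q_i'|^2. \tag{1}$$

We first show how to alter a concentration slightly. The support of $\nu$ contains a basis of $\mathbf R^M$. Let $z$ be its barycentre. By continuity of barycentric coordinates, there are $\delta_0\in(0,1)$ and disjoint neighbourhoods $U_1,\dots,U_M$ of the basis vectors with the following property. If one vector is taken from each $U_k$, their convex hull contains every $z+e$ with $\sum_k e_k=0$ and $|e|_1\le\delta_0$.

A *kit* is a set of $M$ observations with one concentration in each $U_k$. For large $N$ there are at least $cN$ disjoint kits. Choosing a member of a kit with suitable probabilities gives an observation with law $(z+e)\cdot P$.

Let $w\in\mathbb S$ and $\eta\in(0,1]$, and suppose that $|w-w(t_j)|_1\le\eta\delta_0$ or $\eta=1$. Keep $\xi_j$ with probability $1-\eta$. Otherwise use a kit with $e=\eta^{-1}(1-\eta)(w-w(t_j))$. The chosen observation has the law
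$$\bigl((1-\eta)w+\eta z\bigr)\cdot P. \tag{2}$$

For vectors $\rho$ with positive entries and $\kappa\in\mathbf R_+^M$, put
$$I(\rho)=\int\frac{ww^\top}{w\cdot\rho}\,d\nu(w),\qquad J_\kappa(\rho)=\operatorname{diag}\Bigl(\frac{\kappa_1}{\rho_1},\dots,\frac{\kappa_M}{\rho_M}\Bigr).$$

**Lemma 1.** *For $\varepsilon,b\in(0,1)$ there are vectors $v_1,\dots,v_G\in\mathbb S$ spanning $\mathbf R^M$ and positive probabilities $\nu_1,\dots,\nu_G$ such that*
$$\tilde I(\rho):=\sum_g\nu_g\frac{v_gv_g^\top}{v_g\cdot\rho}\succeq(1-\varepsilon)I(\rho)\qquad(\rho\in\mathbb S,\ \min_k\rho_k\ge b).$$
*Moreover, one can select and label $\lfloor(1-\varepsilon)N\rfloor$ observations so that, with error at most $Ce^{-cN}$ uniformly in $P$, they form independent pairs $(X,T)$ with $\mathbf P(T=g,\,X\in dx)=\nu_g\,(v_g\cdot P)(dx)$.*

*Proof.* Partition $\mathbb S$ into finitely many $\nu$-continuity sets of $\ell_1$-diameter at most $\eta\delta_0$. Retain the sets $V_g$ with $\nu_g:=\nu(V_g)>0$, choose $w^g\in V_g$, and put $v_g=(1-\eta)w^g+\eta z$. As $\eta\to0$, we have $\tilde I\to I$ uniformly on the indicated set, while $I\succeq\Gamma$. This gives the first assertion for small $\eta$.

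Set each observation aside independently with probability $\sqrt\eta$, and form kits from those set aside. Apply (2) with $w=w^g$ to every other observation whose concentration is in $V_g$, using a fresh kit whenever one is needed. For small $\eta$, outside an event of probability $Ce^{-cN}$, at least $2\eta N$ kits are available and at most $2\eta N$ are needed. Outside such an event, each group $g$ also has at least $(1-\varepsilon/2)\nu_gN$ members.

Finally draw independent labels with probabilities $\nu_g$, and attach to each label the next unused member of its group. A group is exhausted with probability at most $Ce^{-cN}$. $\square$

The next lemma concerns thinning with "probabilities" that may be negative. For $\beta,c_1,\dots,c_G\in\mathbf R^H$ and $y\in\mathbf Z_+^G$, define a signed measure $S_y$ of total mass one on $\mathbf Z_+^H$ by
$$\sum_nS_y(n)\prod_h(1+\zeta_h)^{n_h}=e^{\beta\cdot\zeta}\prod_g(1+c_g\cdot\zeta)^{y_g}. \tag{3}$$
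Put
$$\Sigma(y)=\operatorname{diag}\beta+\sum_gy_g(\operatorname{diag}c_g-c_gc_g^\top).$$
For $\zeta_h=e^{i\varphi_h}-1$, the expression (3) is the Fourier transform $\hat S_y(\varphi)$. Since $2\operatorname{Re}\zeta_h=-|\zeta_h|^2$,
$$|\hat S_y(\varphi)|^2=e^{-\zeta^*(\operatorname{diag}\beta)\zeta}\prod_g\bigl(1-\zeta^*(\operatorname{diag}c_g-c_gc_g^\top)\zeta\bigr)^{y_g}\le e^{-\zeta^*\Sigma(y)\zeta}. \tag{4}$$

**Lemma 2.** *Let $|c_g|\le B$, $|\beta|+|y|\le Bm$ and $\Sigma(y)\succeq(m/B)\mathrm{Id}$. For $m\ge C$, the negative part of $S_y$ has mass at most $Ce^{-cm}$. The constants depend only on $B,G,H$.*

*Proof.* With exponentials taken coordinatewise, let
$$\Lambda(\tau)=\beta\cdot(e^\tau-1)+\sum_gy_g\log\bigl(1+c_g\cdot(e^\tau-1)\bigr).$$
This function is analytic in a fixed complex neighbourhood of zero, where its derivatives up to order three are $O(m)$. Also $\nabla^2\Lambda(0)=\Sigma(y)$. Hence $\nabla^2\Lambda(\tau)\succeq\frac m{2B}\mathrm{Id}$ for real $|\tau|\le\tau_0$, where $\tau_0>0$ is a constant.

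The measure $S^\tau(n)=S_y(n)e^{\tau\cdot n-\Lambda(\tau)}$ again has the form (3), with parameters $\beta_he^{\tau_h}$ and $c_{gh}e^{\tau_h}/(1+c_g\cdot(e^\tau-1))$. Its matrix $\Sigma$ is $\nabla^2\Lambda(\tau)$. By (4),
$$|\hat S^\tau(\varphi)|\le e^{-cm|\varphi|^2},\qquad\varphi\in[-\pi,\pi]^H. \tag{5}$$

Put $n_0=\nabla\Lambda(0)$ and $\delta=\tau_0/(8B)$. By (5), $|S^\tau(n)|\le1$, whence
$$|S_y(n)|\le\exp\bigl(-\tau\cdot(n-n_0)+Cm|\tau|^2\bigr).$$
If $|n-n_0|>\delta m$, take $\tau$ of small fixed length in the direction of $n-n_0$. This gives $|S_y(n)|\le e^{-c|n-n_0|}$, so these points carry absolute mass at most $Ce^{-cm}$.

If $|n-n_0|\le\delta m$, then $\Lambda(\tau)-\tau\cdot n$ vanishes at zero and is positive for $|\tau|=\tau_0$. Thus $\nabla\Lambda(\tau)=n$ for some $|\tau|<\tau_0$. For this $\tau$,
$$(2\pi)^Hm^{H/2}S^\tau(n)=\int_{\sqrt m[-\pi,\pi]^H}\hat S^\tau(v/\sqrt m)\,e^{-in\cdot v/\sqrt m}\,dv .$$
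For $|v|\le m^{1/12}$ the integrand equals $\exp\bigl(-v^\top\nabla^2\Lambda(\tau)v/(2m)+O(m^{-1/4})\bigr)$. The rest of the integral is $o(1)$ by (5). The Gaussian integral is bounded below, so $S_y(n)>0$ for large $m$, uniformly in these $n$. $\square$

For a positive probability vector $\pi$, write $\|e\|_\pi^2=\sum_ge_g^2/\pi_g$. Let $\mathcal A$ be an affine subspace of $\{\pi\in\mathbf R^G:\sum_g\pi_g=1\}$ with direction space $\mathcal A_0$. Let $F:\mathcal A\to\{\pi'\in\mathbf R^H:\sum_h\pi_h'=1\}$ be affine, with linear part $F_0$.

**Definition 1.** The compact set $\mathcal R(F,b,\lambda)$ consists of all $\pi\in\mathcal A$ such that the entries of $\pi$ and $F\pi$ are at least $b$ and
$$\|F_0e\|_{F\pi}^2\le\lambda\|e\|_\pi^2\quad\text{for all }e\in\mathcal A_0 .$$

**Lemma 3.** *Let $0<\lambda<\alpha<1$. There is a Markov kernel which, for every $\pi\in\mathcal R(F,b,\lambda)$, takes $\lceil\alpha m\rceil$ independent labels with law $\pi$ to $m$ independent labels with law $F\pi$, with error at most $Ce^{-cm}$. The constants depend only on $G,H,b,\lambda,\alpha$.*

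*Proof.* Choose $\gamma>1$ and $\alpha_1$ with $\gamma\lambda<\alpha_1<\alpha$. Let $\pi^0$ be a point of $\mathcal R(F,b,\lambda)$ nearest to the empirical distribution of the first $\lfloor(\alpha-\alpha_1)m/2\rfloor$ labels. For any fixed $\delta>0$, we have $|\pi^0-\pi|\le\delta$ except with probability $Ce^{-cm}$. Condition on such a value of $\pi^0$.

Take a Poisson number, with mean $\alpha_1m$, of the remaining labels. With exponentially small error, their counts $y_g$ are independent Poisson variables with means $\alpha_1m\pi_g$.

Let $\Pi$ be the projection of $\mathbf R^G$ onto $\mathcal A_0$ that is orthogonal for $\|\cdot\|_{\pi^0}$. The coordinates of any vector of $\mathcal A_0$ sum to zero, so $\Pi\pi^0=0$ and $\Pi\pi=\pi-\pi^0$. In (3), take $\beta=\gamma mF\pi^0$, and let the $c_g$ be the columns of $W=(\gamma/\alpha_1)F_0\Pi$. The expectation of (3) is
$$\exp\bigl((\beta+\alpha_1mW\pi)\cdot\zeta\bigr)=\exp(\gamma m\,F\pi\cdot\zeta).$$
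Thus $\mathbf ES_y$ is exactly the law $Q$ of independent Poisson counts with mean vector $\gamma mF\pi$.

The norm of $W$ from $\|\cdot\|_{\pi^0}$ to $\|\cdot\|_{F\pi^0}$ is at most $\gamma\sqrt\lambda/\alpha_1$. Therefore
$$\Sigma(\alpha_1m\pi^0)=\gamma m\operatorname{diag}(F\pi^0)-\alpha_1mW\operatorname{diag}(\pi^0)W^\top\succeq\gamma m\Bigl(1-\frac{\gamma\lambda}{\alpha_1}\Bigr)\operatorname{diag}(F\pi^0).$$
For small $\delta$ it follows that $\Sigma(y)\succeq cm\,\mathrm{Id}$ on
$$\mathcal G=\{y\in\mathbf R^G:|y-\alpha_1m\pi^0|\le2\delta m\}.$$
Also $\mathbf P(y\notin\mathcal G)\le Ce^{-cm}$.

For $y\in\mathcal G$, let $K_y$ be the normalized positive part of $S_y$. By Lemma 2, $\|K_y-S_y\|_1\le Ce^{-cm}$. For other $y$, let $K_y$ be any probability measure. To control $S_y$ off $\mathcal G$, use the identity in (4):
$$\mathbf E|\hat S_y(\varphi)|^2=\exp\bigl(-\zeta^*\Sigma(\alpha_1m\pi)\zeta\bigr)\le1.$$
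Parseval's identity gives $\mathbf E\sum_nS_y(n)^2\le1$. By the Cauchy–Schwarz inequality,
$$\sum_n\bigl(Q(n)-\mathbf EK_y(n)\bigr)_+\le Q(|n|_1>2\gamma m)+Cm^{H/2}\mathbf P(y\notin\mathcal G)^{1/2}+Ce^{-cm}\le Ce^{-cm}.$$
Draw counts from $K_y$, put the corresponding labels in random order, and retain the first $m$. Since $\gamma>1$, fewer than $m$ labels occur with exponentially small probability. $\square$

## 4. CONSTRUCTION OF A SELECTION RULE AND ITS OPTIMALITY

We now let the law of a label depend on its location. No assumption is made on the configuration of the locations.

**Lemma 4.** *Let $s>d/2$ and $\lambda<1$. There are constants $A,C,c$, depending only on $s,d,L,b,\lambda,G,H$, for which the following holds. Given $x_1,\dots,x_N\in[0,1]^d$ and an integer $j_0\ge C$, one can construct a set $E$ of at most $Cj_0^A2^{dj_0}$ indices and a Markov kernel. Whenever $\pi:[0,1]^d\to\mathcal A$ has coordinates in $C^s(L)$ and all $\pi(x_i)$ belong to $\mathcal R(F,b,\lambda)$, this kernel takes independent labels $T_i\sim\pi(x_i)$, $i\le N$, to independent labels $Y_i\sim F\pi(x_i)$, $i\notin E$, with error at most $C2^{-cj_0}$.*

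*Proof.* Let $V(x)\in\mathbf R^D$ be the vector of monomials of degree less than $s$. Put $A=D(2D+2)+3$ and $\vartheta=2^{-d-1}$. Fix $\lambda<\lambda_1<\alpha<1$, and take $j_1\ge j_0$ with $2^{dj_1}\ge N$. All ties are broken by index.

*Step 1: clusters.* Initially all indices are active. For $j=j_1,j_1-1,\dots,j_0$, process each dyadic cube $Q$ of side $2^{-j}$ that contains $n\ge j^A$ active indices as follows.

Among their vectors $V(x_i)$, choose a basis of their span with maximal volume, and call its indices the first *layer*. Repeat with the remaining indices until $K=\lfloor\vartheta n/D\rfloor$ disjoint layers have been chosen. By Cramer's rule, every vector present when a layer is chosen is a linear combination of that layer with coefficients in $[-1,1]$.

Express the vectors outside the layers in the basis given by the last layer. Divide the cube of possible coefficients into at most $(2j^{2D+2})^D$ boxes of side $j^{-2D-2}$. The indices in a box form a *cluster* if there are at least $j^2$ of them. Clustered indices become inactive. All others, including those in the layers, remain active.

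At most $\vartheta n+j^A$ indices remain active in $Q$. If $N_j$ is the total number of active indices on entering level $j$, then $N_{j-1}\le\vartheta N_j+j^A2^{dj}$. Since $N_{j_1}\le2^{dj_1}$ and $2^d\vartheta=1/2$,
$$N_j\le Cj^A2^{dj}. \tag{6}$$
Let $E$ be the set still active after level $j_0$. It has the required size.

Let $x,x'$ be locations in one cluster, and let $\mathcal L$ be any layer of the same cube. Expanding first in the last layer and then in $\mathcal L$, we get
$$V(x')-V(x)=\sum_{i\in\mathcal L}\gamma_iV(x_i),\qquad\sum_i\gamma_i=0,\qquad\sum_i|\gamma_i|\le D^2j^{-2D-2}.$$
Define $\Delta(x,x')=\sum_{i\in\mathcal L}\gamma_i\mathbf e_{T_i}$, where the $\mathbf e_g$ are the coordinate vectors of $\mathbf R^G$.

Let $\pi^Q$ be the Taylor polynomial of $\pi$ of degree less than $s$ at the centre of $Q$. It takes values in $\mathcal A$, and $|\pi^Q-\pi|\le C2^{-sj}$ on $Q$. If the labels of the layer have laws $\pi^Q(x_i)$, then
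$$\mathbf E\Delta(x,x')=\pi^Q(x')-\pi^Q(x). \tag{7}$$

*Step 2: new labels.* Independently give each index the role $j$ with probability $j^{-2}$, for $j_0\le j\le j_1$, and the role $0$ otherwise. A layer at level $j$ is *usable* if all its indices have role $j$.

Consider a cluster of size $m$ at level $j$, and fix one of its locations $x_*$. Put $\eta=j^{-2D-1}$. Let $\mathbf u_G,\mathbf u_H$ be the uniform probability vectors, and let $\Pi_0$ be the Euclidean projection onto $\mathcal A_0$. Perform the following operations, taking a fresh usable layer each time $\Delta$ is needed.

(a) For each index $i$ of role $0$ in the cluster, keep $T_i$ with probability $1-\eta$. Otherwise replace it by a draw from $\mathbf u_G+\eta^{-1}(1-\eta)\Delta(x_i,x_*)$.

(b) Apply Lemma 3 to $\lceil\alpha m\rceil$ of these labels, with parameters $b/2,\lambda_1$ and the affine map
$$\tilde F\bigl((1-\eta)\pi+\eta\mathbf u_G\bigr)=\frac{F\pi-\eta\mathbf u_H}{1-\eta}.$$
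Assign the $m$ resulting labels to the indices of the cluster.

(c) Keep the label assigned to $i$ with probability $1-\eta$. Otherwise replace it by a draw from $\mathbf u_H+\eta^{-1}F_0\Pi_0\Delta(x_*,x_i)$. Call the result $Y_i$.

Since $|\Delta|_1/\eta\le D^2/j$, the vectors in (a) and (c) are probability vectors for large $j_0$.

*Step 3: the error.* For large $j_0$, a cluster has fewer than $\lceil\alpha m\rceil$ indices of role $0$ with probability at most $Ce^{-cj^2}$. In a processed cube, the expected number of usable layers is at least $cnj^{-2D}$, and the expected demand is at most $2n\eta$. By Chernoff's bound, the supply exceeds $4n\eta$ and the demand does not, except with probability $Ce^{-cn\eta}\le Ce^{-cj^2}$.

Condition on the roles. Each input label can be read only once, in a cube $Q$ that is now determined. Replace its law by $\pi^Q(x_i)$. At most $N_j$ labels are involved at level $j$, so by (1) the cost is at most $C(\sum_jN_j2^{-2sj})^{1/2}$.

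By (7), the replacement draws in (a) and (c) are now independent, with laws that do not depend on the layers used. Compare the procedure with an ideal one that continues to draw from these laws if the layers run out. The two differ only when there is a shortage.

In the ideal procedure, (a) gives independent labels with common law $(1-\eta)\pi^Q(x_*)+\eta\mathbf u_G$. This vector is uniformly close to $\pi(x_*)$, and the linear part of $\tilde F$ is $(1-\eta)^{-2}F_0$. Hence it belongs to $\mathcal R(\tilde F,b/2,\lambda_1)$ for large $j_0$. Operation (b) therefore has error at most $Ce^{-cj^2}$. Applied to the exact target of (b), operation (c) gives independent labels with laws $F\pi^Q(x_i)$.

Replace these laws by $F\pi(x_i)$, using (1) again. There are at most $N_j$ clusters and at most $N_j$ processed cubes at level $j$. Thus the total error is at most
$$C\Bigl(\sum_{j= j_0}^{j_1}N_j2^{-2sj}\Bigr)^{1/2}+C\sum_{j= j_0}^{j_1}N_je^{-cj^2}.$$
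By (6) and $2s>d$, this is at most $C2^{-cj_0}$. $\square$

**Definition 2.** Put $\mu=P_1+\dots+P_M$ and $\rho_k=dP_k/d\mu$. The class $\mathcal P(s,L,b)$ consists of all $P$ for which $\rho$ has a version $[0,1]^d\to\mathbb S$ with $\rho_k\in C^s(L)$ and $\rho_k\ge b>0$ for all $k$. For such $P$, let
$$\mathcal K(P)=\bigl\{\kappa\in\mathbf R_+^M:\ J_\kappa(\rho(x))\preceq I(\rho(x))\text{ for all }x\in\operatorname{supp}\mu\bigr\}.$$

The measure $\mu$ is unknown and need not have a density.

**Theorem 1.** *Let $s>d/2$, $0<\lambda<1$, and $\kappa\in\mathbf R_+^M$ with $\sum_k\kappa_k<1$. There are selection rules $S_N$ of size $n_k=\lfloor\kappa_kN\rfloor$, not depending on $P$, such that*
$$\operatorname{err}(S_N,P)\to0$$
*for every $P\in\mathcal P(s,L,b)$ with $\kappa\in\lambda\mathcal K(P)$.*

*The convergence is uniform over any family of such $P$ in which, for each $h>0$, the $\mu$-masses of balls of radius $h$ centred in $\operatorname{supp}\mu$ have a common positive lower bound. For those $P$ with $\mu(dx)\ge b\,dx$, the error is at most $CN^{-c}$.*

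*Proof.* Choose $\varepsilon\in(0,1/3)$ with $\lambda':=\lambda/((1-\varepsilon)(1-3\varepsilon))<1$, and put $\kappa'=\kappa/(1-3\varepsilon)$. Pass to the independent pairs $(X_i,T_i)$ of Lemma 1. Put $\bar v=\sum_g\nu_gv_g$ and $r(x)=\rho(x)/(\bar v\cdot\rho(x))$. Given $X=x$, the label $T$ has law
$$\pi(x)=\bigl(\nu_g\,v_g\cdot r(x)\bigr)_{g\le G}.$$
Its coordinates belong to $C^s(L')$ for a constant $L'$.

Let $\mathcal A=\{(\nu_gv_g\cdot r)_g:\bar v\cdot r=1\}$. A point of $\mathcal A$ determines $r$, because the $v_g$ span $\mathbf R^M$. Define
$$(F\pi)_0=1-\kappa'\cdot r,\qquad(F\pi)_k=\kappa_k'r_k\quad\text{for }\kappa_k>0.$$
The label $0$ means that the observation is discarded.

We check the conditions of Definition 1 at $x\in\operatorname{supp}\mu$. By homogeneity, $J_{\kappa'}(r)\preceq\lambda'\tilde I(r)$. Also $\tilde I(r)r=\bar v$ and $J_{\kappa'}(r)r=\kappa'$. Applying the matrix inequality to $r$ gives $\kappa'\cdot r\le\lambda'$. Applying it to $e+tr$, where $\bar v\cdot e=0$, gives
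$$e^\top J_{\kappa'}(r)e+2t\,\kappa'\cdot e+t^2\kappa'\cdot r\le\lambda'e^\top\tilde I(r)e+t^2 .$$
With $t=\kappa'\cdot e/(1-\kappa'\cdot r)$, this becomes
$$\sum_k\frac{\kappa_k'e_k^2}{r_k}+\frac{(\kappa'\cdot e)^2}{1-\kappa'\cdot r}\le\lambda'\sum_g\nu_g\frac{(v_g\cdot e)^2}{v_g\cdot r}.$$
Hence $\pi(x)\in\mathcal R:=\mathcal R(F,b',\lambda')$ for a constant $b'>0$.

Reserve $\lfloor\varepsilon N\rfloor$ pairs and condition on all locations. For each unreserved location, take the empirical law of the labels of its $\lceil\sqrt N\rceil$ nearest reserved neighbours. Let $\hat\pi_i$ be a nearest point of $\mathcal R$ to this law. If $R$ is the largest distance to any neighbour so used, then, conditionally on the locations,
$$\mathbf E|\hat\pi_i-\pi(X_i)|\le C\varrho,\qquad\varrho=R^{\min(s,1)}+N^{-1/4}.$$

Apply Lemma 4 to the unreserved pairs with $j_0=\lfloor(2d)^{-1}\log_2(1/\varrho)\rfloor$, or with the least admissible $j_0$ if that is larger. For $i\in E$, draw $Y_i$ from $F\hat\pi_i$. The conditional law of all the new labels differs from $\bigotimes_iF\pi(X_i)$ by at most
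$$C2^{-cj_0}+C|E|\varrho\le C\varrho^c.$$

For exact labels, the pairs $(X_i,Y_i)$ are independent and
$$\mathbf P(X_i\in dx,\ Y_i=k)=\kappa_k'r_k(x)\,(\bar v\cdot\rho(x))\,\mu(dx)=\kappa_k'P_k(dx).$$
Select the first $n_k$ observations with label $k$. There are enough of them except with probability $Ce^{-cN}$. Consequently,
$$\operatorname{err}(S_N,P)\le C\,\mathbf E\varrho^c+Ce^{-cN}.$$

Cover $\operatorname{supp}\mu$ by at most $Ch^{-d}$ balls of radius $h$ centred in it. If each contains $\lceil\sqrt N\rceil$ reserved locations, then $R\le2h$. The law of $X$ is at least $b\mu$, so for fixed $h$ this event has probability tending to one, with the stated uniformity. If $\mu(dx)\ge b\,dx$, take $h=N^{-1/(3d)}$ and apply Chernoff's bound. $\square$

No larger region can be attained, even by a transformation that creates new points and knows the components up to a small smooth perturbation.

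**Theorem 2.** *Let $s>0$ and $P\in\mathcal P(s,L,b)$. Suppose that $\operatorname{supp}\mu$ has no isolated points and that $\kappa\in\mathbf R_+^M\setminus\mathcal K(P)$. For $\varepsilon>0$, let $\mathcal U$ consist of the vectors of distributions $P'$ with $dP_k'=(1+f_k)\,dP_k$, $f_k\in C^s(\varepsilon)$. Then arbitrary transformations $S_N$ of size $n_k=\lfloor\kappa_kN\rfloor$ satisfy*
$$\sup_{P'\in\mathcal U}\operatorname{err}(S_N,P')\to1.$$

*Proof.* Choose $x_0\in\operatorname{supp}\mu$ and a vector $e$ that violates the matrix inequality at $x_0$. Put $\gamma_k=e_k/\rho_k(x_0)$ and $e(x)=(\gamma_k\rho_k(x))_k$. By continuity, there is $\lambda>1$ such that, in a neighbourhood $U$ of $x_0$,
$$e(x)^\top J_\kappa(\rho(x))e(x)\ge\lambda^2e(x)^\top I(\rho(x))e(x)>0.$$

Fix $K$. There are infinitely differentiable functions $f_1,\dots,f_K$ with disjoint supports in $U$ such that
$$\int f_i\,dP_k=0\quad\text{for all }k,\qquad\int f_i^2\,e^\top I(\rho)e\,d\mu=1.$$
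Indeed, $U\cap\operatorname{supp}\mu$ is infinite, so each $f_i$ can be a combination of $M+1$ disjoint bumps centred in the support. For $\omega\in\{-1,1\}^K$, put
$$dP_k^\omega=\Bigl(1+N^{-1/2}\gamma_k\sum_i\omega_if_i\Bigr)dP_k .$$
These vectors belong to $\mathcal U$ for large $N$. Give $\omega$ the uniform prior, fix $\tau\in(\Phi(1),\Phi(\lambda))$, and consider the task of guessing at least $\tau K$ signs correctly.

For the mixed sample, a Taylor expansion and the central limit theorem show that the log-likelihood ratio of $P^\omega$ to $P$ is $\omega\cdot Z_N-K/2+o_P(1)$, where $Z_N$ is asymptotically standard normal under $P$. The likelihood ratios and their limits have mean one, so they are uniformly integrable. Hence the Bayes probability of success converges to that for an observation from $\mathcal N(\omega,\mathrm{Id})$. In that experiment the posterior signs are independent and coordinatewise guessing is optimal. The limit is therefore $\mathbf P(\mathrm{Bin}(K,\Phi(1))\ge\tau K)$.

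For pure samples $(Z_{km})$, guess $\omega_i$ by the sign of $N^{-1/2}\sum_{k,m}\gamma_kf_i(Z_{km})$. These statistics are asymptotically independent and normal, with means $\omega_ib_i$ and variances $b_i$, where
$$b_i=\int f_i^2\,e^\top J_\kappa(\rho)e\,d\mu\ge\lambda^2.$$
Applying this guess to the output of $S_N$, we obtain
$$\liminf_N\sup_{P'\in\mathcal U}\operatorname{err}(S_N,P')\ge\mathbf P\bigl(\mathrm{Bin}(K,\Phi(\lambda))\ge\tau K\bigr)-\mathbf P\bigl(\mathrm{Bin}(K,\Phi(1))\ge\tau K\bigr).$$
The right-hand side tends to one as $K\to\infty$. $\square$

*Remark.* For a single component $l$, the critical fraction is
$$\kappa_l^*=\min_{x\in\operatorname{supp}\mu}\frac{\rho_l(x)}{\bigl(I(\rho(x))^{-1}\bigr)_{ll}}\ \ge\ \frac1{(\Gamma^{-1})_{ll}}\,\min_{x\in\operatorname{supp}\mu}\frac{\rho_l(x)}{\max_k\rho_k(x)}.$$
The inequality follows from $I(\rho)\succeq\Gamma/\max_k\rho_k$, and it is an equality when the components coincide. Here $(\Gamma^{-1})_{ll}$ is the limit of the factor $\langle a_l,a_l\rangle_N$ in the risk bounds of [2].

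For example, let half of the concentrations be $(1-u,u)$ and half be $(u,1-u)$, with $0<u<1/2$. Inverting $I$ gives
$$\kappa_1^*=\frac{(1-2u)^2}{2\bigl(1+u(1-u)(B-3)\bigr)},\qquad B=\max_{\operatorname{supp}\mu}\frac{\rho_2}{\rho_1}.$$
This tends to zero as $B\to\infty$, so a bound on the likelihood ratios cannot be dropped.

## 5. THE CASE OF LOW SMOOTHNESS

**Definition 3.** For $L>1>b>0$, the class $\mathcal D(s,L,b)$ consists of all $P$ with Lebesgue densities $p_k\in C^s(L)$ satisfying $p_k\ge b$.

Fix a component $l$. In this section a transformation has size $n_l=n$, all other sizes being zero. We assume $n\to\infty$ and $n\le N$, and put $\sigma=s/d$. Let $u(m)$ be the $\lceil m\rceil$-th smallest of the *impurities* $1-w_l(t_j)$, $j\le N$.

**Theorem 3.** *Let $0<s\le d/2$ and $C_0=8L/b$. If $n=o(N)$ and*
$$n\,u(C_0n)^{2+2\sigma}=o(N^{2\sigma}),$$
*then there are selection rules whose error tends to zero uniformly over $\mathcal D(s,L,b)$.*

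*Proof. Step 1: candidates.* Put $u=\max(u(C_0n),1/N)$ and $\eta=\min(1,2u/\delta_0)$. Then $\eta\ge1/N$ and $n\eta^{2+2\sigma}=o(N^{2\sigma})$.

Give each of the $\lceil C_0n\rceil$ purest observations a kit of its own, formed from other observations. Apply (2) with $w$ equal to the vertex $\mathbf e_l$. We obtain independent observations with density $v\cdot p$, where $v=(1-\eta)\mathbf e_l+\eta z$. Take a Poisson number of them, with mean $C_0n/2$, as *candidates*. Put
$$\theta(y)=\frac b{2L}\,\frac{y_l}{v\cdot y}=\frac b{2L}\Bigl(1+\eta\,\frac{y_l-z\cdot y}{v\cdot y}\Bigr). \tag{8}$$
Retaining each candidate $x$ independently with probability $\theta(p(x))$ would give a Poisson process of intensity $2np_l$. This yields the required sample with probability tending to one. It remains to imitate these decisions.

Only $o(N)$ observations have been used, so the others still satisfy Condition $\Gamma$. Lemma 1 gives at least $N/2$ pairs $(X,T)$, where $X$ has density $f=\sum_g\nu_gv_g\cdot p\ge b$. The weights of [1] for these pairs are $a(g)=(\sum_{g'}\nu_{g'}v_{g'}v_{g'}^\top)^{-1}v_g$. For bounded $h$ they satisfy
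$$\mathbf E\,a(T)h(X)=\int h(x)p(x)\,dx. \tag{9}$$

Use $\lfloor N/4\rfloor$ pairs to form a weighted histogram $\hat p$ with cells of side of order $N^{-1/(2d)}$, and truncate its coordinates to $[b,L]$. By (9) and Bernstein's inequality, there is $\beta>0$ such that $\|\hat p-p\|_\infty\le N^{-\beta}$ with probability tending to one uniformly. We work on this event. From the other pairs form independent Poisson samples $\mathcal Z_i$, $i\ge0$, of mean sizes $2^{-i}N/16$. Each of these passages to Poisson samples has error $o(1)$.

*Step 2: allocation.* Let $q$ be the constant chosen in Step 3. Put $\gamma=2^{-2d-1}$ and $\Theta=2^{d+2}/\gamma$. The cubes of level $0$ are the dyadic cubes with volume in $[A/N,2^dA/N)$. Sides double at each subsequent level, up to the unit cube.

At level $i$, each cube containing at least $q+2$ pairs of $\mathcal Z_i$ *serves* one of its unserved candidates, if there is one, by giving it the first $q+2$ of these pairs. The expected number of pairs in the cube is at least $bA/16$. Choose $A$ so that there are too few with probability at most $1/\Theta$.

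Let $U_Q$ be the number of unserved candidates entering a cube $Q$. Let $e_i$ be the maximum of $\mathbf E\Theta^{U_Q}-1$ at level $i$. Then $e_0\le Cn/N\to0$. Use the inequality $\Theta^{(U-1)_+}-1\le(\Theta^U-1)/\Theta$ and the independence of the samples at different levels and in disjoint cubes. For large $N$ we get
$$e_{i+1}\le(1+2e_i/\Theta)^{2^d}-1\le\gamma e_i .$$
Thus the expected number of candidates reaching level $i$ is at most $Cn\gamma^i$. The probability that any candidate remains unserved after the unit cube is at most $e_0$.

*Step 3: decisions.* Condition on $\hat p$, the candidates, and the counts of each $\mathcal Z_i$ in the cubes of level $i$. A candidate $x$ served in $Q$ has its own $q+2$ independent pairs, with the law of $(X,T)$ given $X\in Q$.

Let $f_Q$ be the average of $f$ over $Q$, and put $y=p(x)/f_Q$. Define $\hat y$ in the same way from $\hat p$. Both vectors belong to $[b/L,L/b]^M$, and $|y-\hat y|\le CN^{-\beta}$. By homogeneity, $\theta(y)=\theta(p(x))$. Moreover, $\theta(y),\theta(\hat y)\in[c_1,1/2]$ with $c_1=b^2/(2L^2)$. By (8), derivatives of $\theta$ of each positive order are $O(\eta)$ on this box.

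For a cube $R$ with $x\in R\subset Q$, let $K_R$ be the kernel of the orthogonal projection in $L_2(R)$ onto polynomials of degree less than $s$. Put
$$\zeta_R=|Q|\,a(T)K_R(x,X)\mathbf 1_R(X).$$
By (9) and Taylor's formula, for a constant $B\ge L/b$,
$$|\zeta_R|_\infty\le B|Q|/|R|,\qquad\mathbf E\zeta_R=y+O(|R|^\sigma). \tag{10}$$

Fix an integer $k\ge1/\beta$, and let $\chi(t)=t\bigl(1-(t/(2B))^{2k}\bigr)^r$. This polynomial equals $t+O(t^{2k+1})$ near zero, and it tends to zero uniformly on $[-2B,2B]$ as the integer $r$ grows. In the Taylor polynomial of $\theta$ of order $k$ at $\hat y$, replace each coordinate increment $t$ by $\chi(t)$. For a large constant $r$, the resulting polynomial $\Psi$ satisfies
$$|\Psi-\theta(\hat y)|\le c_1/4\ \text{ on }[-B,B]^M,\qquad\Psi(y)=\theta(y)+O(N^{-1}).$$
Its degree is bounded, and its nonconstant coefficients are $O(\eta)$.

Put $m=\mathbf E\zeta_Q$. From $q$ copies of $\zeta_Q$ form the unbiased $U$-statistics $\widehat\Psi$ and $\widehat{\nabla\Psi}$ for $\Psi(m)$ and $\nabla\Psi(m)$. The statistic $\widehat\Psi$ differs from the value of $\Psi$ at the sample mean by $O(1/q)$, uniformly in the sample. Choose $q$ so that this difference is at most $c_1/4$. This choice does not depend on $A$.

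Let $\eta_0$ be a small constant. If $\eta\ge\eta_0$, retain the candidate with probability $\hat\theta=\widehat\Psi$. Otherwise choose $R$ with $|R|=|Q|\eta/\eta_0$, compute $\zeta_R$ and $\zeta_Q$ from the two remaining pairs, and use
$$\hat\theta=\widehat\Psi+\widehat{\nabla\Psi}\cdot(\zeta_R-\zeta_Q).$$
By (10), the added term has absolute value at most $C\eta_0\le c_1/4$. Thus $\hat\theta\in[0,1]$ in both cases.

In the second case,
$$\mathbf E\hat\theta=\Psi(m)+\nabla\Psi(m)\cdot(\mathbf E\zeta_R-m)=\Psi(y)+O\bigl(\eta|Q|^{2\sigma}+\eta|R|^\sigma\bigr).$$
In the first case, $\mathbf E\hat\theta=\Psi(y)+O(|Q|^\sigma)$. Since $\eta\ge1/N$, in either case a candidate served at level $i$ satisfies
$$|\mathbf E\hat\theta-\theta(p(x))|\le C4^{si}\eta^{1+\sigma}N^{-\sigma}+CN^{-1}.$$

The decisions are conditionally independent. By (1) and Step 2, the expected square of their total variation error, on the event that all candidates are served, is at most
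$$Cn\eta^{2+2\sigma}N^{-2\sigma}\sum_{i\ge0}(16^s\gamma)^i+CnN^{-2}.$$
Since $16^s\gamma\le1/2$, this tends to zero. $\square$

**Theorem 4.** *Let $s>0$ and $0<\delta<1$. There is $c>0$ such that arbitrary transformations $S_N$ satisfy*
$$\sup_{P\in\mathcal D(s,L,b)}\operatorname{err}(S_N,P)\ge2\Phi\bigl(c\sqrt n\,u((1-\delta)n)^{1+\sigma}N^{-\sigma}\bigr)-1-o(1).$$

*Proof.* Put $u=u((1-\delta)n)$. We may assume $u>0$. Let $A=100/\delta$, and divide $[0,1]^d$ into $K=\lceil(AN/u)^{1/d}\rceil^d$ equal cubes.

Take a smooth function $\psi$ with values in $[0,1]$, supported inside the unit cube and equal to one on a set of volume at least $1-\delta/32$. Let $\psi_i$ be its copy rescaled to the $i$-th cube. For independent uniform signs $\omega_i$, put $f=\sum_i\omega_i\psi_i$ and $\bar f=\int f$. Define
$$p_l=1+\varepsilon(f-\bar f),\qquad p_k=1-\varepsilon_0(f-\bar f)\quad(k\ne l),$$
where $\varepsilon_0=c_0K^{-\sigma}$ and $\varepsilon=u\varepsilon_0$. For small $c_0$, these densities define an element of $\mathcal D(s,L,b)$. Also $\varepsilon\ge c\,u^{1+\sigma}N^{-\sigma}$.

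An observation of impurity $u_j$ has density $1+\varepsilon_0\bigl(u(1-u_j)-u_j\bigr)(f-\bar f)$. If the coefficient of $f-\bar f$ is positive, this is a known mixture of $p_l$ and the uniform density. That can happen only if $u_j<u$, hence for at most $(1-\delta)n$ observations. Each of the other densities is a known mixture of $p_k$, $k\ne l$, and the uniform density.

Consequently the data can be simulated, with error $o(1)$, from two independent Poisson processes of intensities $(1-\delta/2)np_l$ and $2Np_k$. In turn, a pure sample of size $n$ yields a Poisson process of intensity $(1-\delta/8)np_l$, with error $o(1)$. We may delete $\bar f$ from all three intensities, because the prior mean of the resulting Kullback–Leibler divergence is at most
$$CN\varepsilon_0^2\,\mathbf E\bar f^2\le CN\varepsilon_0^2/K\to0.$$

It therefore suffices to distinguish two joint laws of the signs and a point process $Z$. Under the *ideal* law, $Z$ is Poisson with intensity $(1-\delta/8)n(1+\varepsilon f)$. Under the *simulated* law, $Z$ is obtained by a Markov kernel from independent Poisson processes $X',X''$ of intensities
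$$(1-\delta/2)n(1+\varepsilon f),\qquad2N(1-\varepsilon_0f).$$
Let $\mathcal C$ be the set of $i$ such that $\psi_i=1$ at some point of $Z$. Consider the event
$$\mathcal E=\Bigl\{(1-\delta/4)n\le|\mathcal C|\le n,\quad\sum_{i\in\mathcal C}\omega_i>(1-0.35\delta)n\varepsilon\Bigr\}.$$

Under the ideal law, $|\mathcal C|$ is, given the signs, a sum of independent indicators. Since $n/K\le1/A$, it satisfies the bounds in $\mathcal E$ with probability tending to one. Given $Z$, the signs are independent. For $i\in\mathcal C$, the log-odds of $\omega_i=1$ are at least
$$\log\frac{1+\varepsilon}{1-\varepsilon}-\frac{2n\varepsilon}K\ge2\varepsilon(1-1/A).$$
A sign with log-odds $t$ has mean $\tanh(t/2)$. Hence, with probability tending to one, the conditional mean of $\sum_{i\in\mathcal C}\omega_i$ is at least $(1-0.3\delta)n\varepsilon$.

Under the simulated law, the signs are independent given $X',X'',Z$, and their posterior does not depend on $Z$. Let $m_i$ be the number of points of $X'$ in the $i$-th cube. Each point of $X''$ can only decrease the log-odds, so they are at most
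$$m_i\log\frac{1+\varepsilon}{1-\varepsilon}+\frac{4N\varepsilon_0}K\le(2+o(1))\varepsilon m_i+\frac{4\varepsilon}A.$$
Moreover, $\sum_im_i=(1-\delta/2+o_P(1))n$. Thus, outside an event of vanishing probability, $|\mathcal C|\le n$ implies that the conditional mean of $\sum_{i\in\mathcal C}\omega_i$ is at most $(1-0.4\delta)n\varepsilon$.

With probability tending to one, none of the three Poisson processes has more than $\log N$ points in any cube. Since $\varepsilon_0\log N\to0$, all conditional means of the signs are then uniformly $o(1)$. When $|\mathcal C|$ satisfies the bounds in $\mathcal E$, the conditional variance of the sum therefore lies between $n/2$ and $n$.

By the Berry–Esseen inequality, the ideal probability of $\mathcal E$ is at least $\Phi(0.05\delta\varepsilon\sqrt n)-o(1)$. Its simulated probability is at most $\Phi(-0.05\delta\varepsilon\sqrt n)+o(1)$. Subtraction proves the theorem. $\square$

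**Corollary.** *Let $0<s\le d/2$. Call $n$ attainable if some transformations of size $n$ have error tending to zero uniformly over $\mathcal D(s,L,b)$.*

1. *If $w_l(t_j)\le1-c$ for all $j,N$ and some $c>0$, then $n$ is attainable if and only if $n=o(N^{2s/d})$.*
2. *If $M=2$ and $w_1(t_j)=j/N$, then $n$ is attainable if and only if $n=o\bigl(N^{(2d+4s)/(3d+2s)}\bigr)$.*
3. *If $\nu(\{\mathbf e_l\})<\kappa\le1$, then $n=\lfloor\kappa N\rfloor$ is not attainable.*

*In the first two cases, selection rules suffice.*

*Proof.* In the first case $u(m)$ is bounded away from zero. In the second, $u(m)\sim m/N$ as $m\to\infty$. Sufficiency follows from Theorem 3. Necessity follows from Theorem 4, applied along a subsequence on which the ratio of $n$ to the stated power of $N$ is bounded below.

In the third case, choose $\delta$ with $(1-\delta)\kappa>\nu(\{\mathbf e_l\})$. Weak convergence shows that $u((1-\delta)n)$ is bounded away from zero for large $N$, and Theorem 4 applies. $\square$

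*Remark.* The threshold $s>d/2$ in Theorem 1 is therefore sharp. Above it, a positive fraction of the data can be made into a pure sample even when every observation is mixed. At or below it, no fraction larger than $\nu(\{\mathbf e_l\})$, the limiting share of pure concentrations, can be guaranteed.
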